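\documentclass{elsarticle}
\usepackage{amsmath,amssymb,dsfont,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{define}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{theorem}{section}
\DeclareMathOperator{\sgn}{sgn}
\newenvironment{proof}{\noindent{\it Proof:~}}{\hfill$\diamondsuit$\par\medskip}

\begin{document}
\begin{frontmatter}

\title{Sign-stability of Metzler matrices without Perron-Frobenius theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A theorem of Briat characterizes the sign-stability of a Metzler sign-matrix in five ways: by the
Hurwitz stability of its unit sign-matrix, by a linear Lyapunov inequality and, when combined with
the negativity of the diagonal, by the acyclicity of its graph, by triangularizability under a
permutation, and by the outcome of a depth-first search. A short proof of the complete theorem is
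given. It rests on the observation that any vector solving the Lyapunov inequality for the unit
sign-matrix decreases strictly along the edges of the graph. Such a vector is obtained from Cramer's
rule and the intermediate value theorem, and no result on nonnegative matrices, $M$-matrices or
graph algorithms is assumed.
\end{abstract}

\begin{keyword}
Sign-stability; Metzler matrices; Positive systems
\end{keyword}

\end{frontmatter}

\section{Introduction}

Linear positive systems in continuous time are governed by Metzler matrices
\cite{Berman:94,Farina:00}. In many models only the signs of the coefficients are known, and one
would like to decide from these signs whether the system is stable. For general matrices, this
question was studied by Quirk and Ruppert \cite{Quirk:65} and settled by Jeffries, Klee and van den
Driessche \cite{Jeffries:77}. For Metzler matrices, Briat \cite[Theorem 3.4]{Briat:17} obtained a
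much more convenient answer. The whole qualitative class is stable as soon as its member with entries
in $\{-1,0,1\}$ is, and this happens exactly when the diagonal is negative and the graph is acyclic.
The result has been used for the stabilization of sign-matrices \cite{Cvetkovic:19}; see also
\cite{Cavalcanti:20} for the sign-stability of positive Markov jump systems.

The proof in \cite{Briat:17} isolates a cycle of the graph, computes its dominant eigenvalue with the
Perron-Frobenius theorem for irreducible matrices, and returns to the full matrix through the
monotonicity of that eigenvalue. It quotes four further results: the negativity of the diagonal of a
stable Metzler matrix, the equivalence between stability and the existence of a linear Lyapunov
function, the triangular form associated with an acyclic graph, and the back edge criterion for
depth-first search. The other routes known to us also need a substantial input. The general theorem
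of \cite{Jeffries:77} gives the graph condition, but not the sufficiency of testing one matrix. The
cycle gain conditions of Duan, Jafarpour and Bullo \cite{Duan:19} build on the classical
characterizations of stable Metzler matrices. Finally, one may note that a nonnegative integer matrix
with spectral radius less than one is nilpotent, but Perron-Frobenius theory is then used to pass
from Hurwitz stability to a bound on the spectral radius.

The purpose of this note is to prove the full theorem from the definitions. In \cite{Briat:17}, the
Lyapunov inequality $v^T\sgn(A)<0$ is an additional statement that plays no part in the study of the
graph. Here it carries the argument. Since the nonzero entries of $\sgn(A)+I$ are at least one, the
inequality forces $v$ to decrease strictly along every edge. This excludes cycles and nonnegative
diagonal entries in one step, so no cycle has to be isolated and no spectra have to be compared. The
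six statements can then be arranged in a single loop of six short implications. Only one of them, the
existence of $v$, needs any analysis, and the intermediate value theorem is enough for it.

Several ingredients are not new. Lemma \ref{lem:v} below is a classical fact on $M$-matrices
\cite[Chapter 6]{Berman:94}, and the proof given for it is an instance of the familiar method of
continuity. Ordering the nodes by their finishing times is the textbook method of topological sorting
\cite{Cormen:09}. The closest precedent for the main step is the proof of
\cite[Theorem 4.7]{Duan:19}, where ratios of the entries of a Lyapunov vector are multiplied around a
cycle. Integrality was also used to deduce acyclicity from a different spectral assumption in
\cite{McKay:04}. The contribution is the direct passage from the Lyapunov inequality to the graph
condition, and the self-contained proof that results from it.

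\textbf{Outline:} The terminology is fixed in Section \ref{sec:prel} and the theorem is proved in
Section \ref{sec:main}. Section \ref{sec:app} uses the same vector to write down common Lyapunov
functions.

\textbf{Notations:} Inequalities between vectors or matrices hold entrywise. We write $\mathds{1}$ for
the vector of ones, $I$ for the identity matrix, $e_i$ for its $i$-th column, and $[M]_{ij}$ for the
entries of a matrix $M$.

\section{Preliminaries}\label{sec:prel}

The terminology is that of \cite{Briat:17}.

\begin{define}
A \textbf{sign-matrix} has entries in $\{\ominus,0,\oplus\}$, where $\ominus$ counts as negative and
$\oplus$ as positive. A square matrix, real or not, is \textbf{Metzler} if none of its off-diagonal
entries is negative. The $n\times n$ Metzler sign-matrices form the set $\mathbb{MS}^n$.
\end{define}

\begin{define}
The \textbf{qualitative class} $\mathcal{Q}(A)$ of a sign-matrix $A$ consists of the real matrices
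whose entries have the signs prescribed by $A$. Its member with entries in $\{-1,0,1\}$ is the
\textbf{unit sign-matrix} $\sgn(A)$. A square sign-matrix $A$ is \textbf{sign-stable} if every member
of $\mathcal{Q}(A)$ is Hurwitz stable, i.e. has only eigenvalues with negative real part.
\end{define}

\begin{define}
The directed graph $D_A$ of an $n\times n$ matrix $A$ has nodes $1,\ldots,n$, and it has an edge
$j\to i$ whenever $i\ne j$ and $[A]_{ij}\ne0$.
\end{define}

\begin{define}\label{def:dfs}
A \textbf{depth-first search} (DFS) visits a node $j$ by marking it and then processing its edges
$j\to i$ one at a time. Processing $j\to i$ means visiting $i$ if it is unmarked, in which case $i$
becomes a child of $j$, and doing nothing otherwise. The node $j$ is \textbf{finished} when all its
edges have been processed. The search is restarted from unmarked nodes until none is left, so that it
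produces a spanning tree or forest. A \textbf{back edge} leads from a node to one of its ancestors in
this forest.
\end{define}

\section{Sign-stability of Metzler sign-matrices}\label{sec:main}

\subsection{Preliminary result}

One lemma is needed.

\begin{lemma}\label{lem:v}
Let $N\in\mathbb{R}^{n\times n}$ be nonnegative and have no real eigenvalue in $[1,\infty)$. Then,
some vector $v>0$ satisfies $v^T=\mathds{1}^T+v^TN$.
\end{lemma}
\begin{proof}
The matrix $I-tN$ is invertible for all $t\in[0,1]$, because $1/t$ is not an eigenvalue of $N$ when
$0<t\le1$. The equation
\begin{equation}\label{eq:vt}
  v(t)^T=\mathds{1}^T+t\,v(t)^TN
\end{equation}
therefore has a unique solution $v(t)$, which is continuous in $t$ by Cramer's rule. The smallest
entry of $v(t)$ equals $1$ at $t=0$. It never equals $0$, since $v(t)\ge0$ implies
$v(t)\ge\mathds{1}$ by \eqref{eq:vt}. By the intermediate value theorem it is still positive at
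$t=1$, and we take $v=v(1)$.
\end{proof}

\subsection{Main result}

The statements below are labeled as in the original theorem.

\begin{theorem}[{\cite[Theorem 3.4]{Briat:17}}]\label{th:main}
For every $A\in\mathbb{MS}^n$, the following six statements are equivalent:
\begin{enumerate}[(a)]
  \item $A$ is sign-stable.
  \item $\sgn(A)$ is Hurwitz stable.
  \item $v^T\sgn(A)<0$ for some vector $v>0$.
  \item $A$ has a negative diagonal and $D_A$ is acyclic.
  \item For some permutation matrix $P$, the matrix $P^TAP$ is upper-triangular and has a negative
        diagonal.
  \item $A$ has a negative diagonal and a DFS of $D_A$ produces no back edge.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix any run of the DFS, and let $N:=\sgn(A)+I$. Since $A$ is Metzler, all the entries of $N$ belong
to $\{0,1,2\}$.

\textbf{Proof of (a) $\Rightarrow$ (b).} The matrix $\sgn(A)$ belongs to $\mathcal{Q}(A)$.

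\textbf{Proof of (b) $\Rightarrow$ (c).} The real eigenvalues of $N$ are less than $1$, so Lemma
\ref{lem:v} gives a vector $v>0$ with $v^T\sgn(A)=v^TN-v^T=-\mathds{1}^T$.

\textbf{Proof of (c) $\Rightarrow$ (d).} Statement (c) reads $v_j>\sum_{k}v_k[N]_{kj}$ for all $j$.
The terms of this sum are nonnegative and the nonzero entries of $N$ are at least $1$. Hence, for all
$i$ and $j$,
\begin{equation}\label{eq:key}
  [N]_{ij}\ne0\quad\Longrightarrow\quad v_j>v_i.
\end{equation}
For $i=j$, this forces $[N]_{jj}=0$, i.e. $[A]_{jj}=\ominus$. For $i\ne j$, it says that $v$ decreases
strictly along every edge of $D_A$, so there is no cycle.

\textbf{Proof of (d) $\Rightarrow$ (f).} A back edge $j\to i$ would form a cycle with the path from
$i$ to $j$ in the forest.

\textbf{Proof of (f) $\Rightarrow$ (e).} Just after an edge $j\to i$ has been processed, the node $i$
is marked. Since visits are nested, the only marked nodes that are unfinished at that moment are $j$
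and its ancestors. The node $i$ is not among them, so it finishes before $j$. Thus, if
$\pi_1,\ldots,\pi_n$ are the nodes in the order in which they finish, then $[A]_{\pi_k\pi_l}=0$ for
$k>l$. This is (e) with $P=[e_{\pi_1}\ \cdots\ e_{\pi_n}]$.

\textbf{Proof of (e) $\Rightarrow$ (a).} Every $M\in\mathcal{Q}(A)$ is similar to $P^TMP$, which is
triangular and has a negative diagonal. Its eigenvalues are therefore negative.
\end{proof}

\begin{remark}
The run of the DFS was arbitrary, so (f) holds for one run if and only if it holds for all of them.
Moreover, the proof uses (b) only through the real eigenvalues. A Metzler sign-matrix $A$ is therefore
sign-stable if and only if $\sgn(A)$ has no real eigenvalue in $[0,\infty)$.
\end{remark}

\begin{remark}[Meaning of the vector]\label{rem:paths}
When the statements of the theorem hold, \eqref{eq:key} shows that sorting the nodes by increasing
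$v_j$ also yields a permutation as in (e). The particular vector supplied by Lemma \ref{lem:v}
satisfies
\begin{equation}\label{eq:paths}
  v_j=1+\sum_{i:\,j\to i}v_i ,
\end{equation}
so $v_j$ is the number of directed paths that start at $j$, including the path of length zero.
\end{remark}

\subsection{Example}

For the sign-matrix
\begin{equation*}
  A=\begin{bmatrix}
    \ominus & 0 & 0\\
    \oplus & \ominus & 0\\
    \oplus & \oplus & \ominus
  \end{bmatrix},
\end{equation*}
the solution of \eqref{eq:vt} is $v(t)=((1+t)^2,\,1+t,\,1)^T$. Hence $v=(4,2,1)^T$, and listing the
nodes in the order $3,2,1$ makes $A$ upper-triangular. If $[A]_{13}$ is changed to $\oplus$, then
\eqref{eq:key} requires $v_1>v_3>v_1$. Statement (c) then fails, and so do the other five.

\section{Application}\label{sec:app}

The existence of common linear Lyapunov functions for Metzler matrices with a common acyclic graph and
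negative diagonals is established, for finite families, in \cite[Section 5]{Briat:17} by a recursive
construction. The vector of Remark \ref{rem:paths} gives one in closed form.

\begin{proposition}
Let $A\in\mathbb{MS}^n$ be sign-stable, let $v>0$ satisfy \eqref{eq:paths}, let $\theta\ge1$, and
define $w_j:=\theta^{v_j}$. Then, $w^TM<0$ for every real Metzler matrix $M$ such that $D_M$ is a
subgraph of $D_A$ and
\begin{equation}\label{eq:theta}
  \theta[M]_{jj}+\sum_{i\ne j}[M]_{ij}<0,\qquad j=1,\ldots,n.
\end{equation}
\end{proposition}
\begin{proof}
If $i\ne j$ and $[M]_{ij}\ne0$, then $v_i\le v_j-1$ by \eqref{eq:paths}, and so $w_i\le w_j/\theta$.
The $j$-th entry of $w^TM$ is thus at most $w_j/\theta$ times the left-hand side of
\eqref{eq:theta}.
\end{proof}

For finitely many such matrices with negative diagonals, a single large $\theta$ satisfies
\eqref{eq:theta} for all of them, and hence on their convex hull.

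\begin{thebibliography}{99}

\bibitem{Berman:94}
A.~Berman and R.~J. Plemmons.
\emph{Nonnegative Matrices in the Mathematical Sciences}. SIAM, 1994.

\bibitem{Farina:00}
L.~Farina and S.~Rinaldi.
\emph{Positive Linear Systems: Theory and Applications}. Wiley, 2000.

\bibitem{Quirk:65}
J.~Quirk and R.~Ruppert.
Qualitative economics and the stability of equilibrium.
\emph{Review of Economic Studies}, 32:311--326, 1965.

\bibitem{Jeffries:77}
C.~Jeffries, V.~Klee, and P.~van den Driessche.
When is a matrix sign stable?
\emph{Canadian Journal of Mathematics}, 29:315--326, 1977.

\bibitem{Briat:17}
C.~Briat.
Sign properties of Metzler matrices with applications.
\emph{Linear Algebra and its Applications}, 515:53--86, 2017. arXiv:1512.07043.

\bibitem{Cvetkovic:19}
A.~Cvetkovi\'c.
Stabilising the Metzler matrices with applications to dynamical systems.
arXiv:1901.05522, 2019.

\bibitem{Cavalcanti:20}
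J.~Cavalcanti and H.~Balakrishnan.
Sign-stability of positive Markov jump linear systems.
\emph{Automatica}, 111, 2020.

\bibitem{Duan:19}
X.~Duan, S.~Jafarpour, and F.~Bullo.
Graph-theoretic stability conditions for Metzler matrices and monotone systems.
arXiv:1905.05868, 2019.

\bibitem{Cormen:09}
T.~H. Cormen, C.~E. Leiserson, R.~L. Rivest, and C.~Stein.
\emph{Introduction to Algorithms}, 3rd edition, Section 22.4. MIT Press, 2009.

\bibitem{McKay:04}
B.~D. McKay, F.~E. Oggier, G.~F. Royle, N.~J.~A. Sloane, I.~M. Wanless, and H.~S. Wilf.
Acyclic digraphs and eigenvalues of $(0,1)$-matrices.
\emph{Journal of Integer Sequences}, 7, Article 04.3.3, 2004.

\end{thebibliography}

\end{document}
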